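# The Efficiency of Competing Mechanism Designers

Claude

*Autonomous unpublished manuscript*

**Abstract**–We study revenue-maximizing providers who sell a divisible resource to $n$ users with independent, private, concave utility functions. Each provider has its own convex, downward-closed resource constraint and may use any mechanism, taking the allocation rules of its rivals as given. We assume that the utility of each fixed quantity has a light tail, as it does under a monotone hazard rate. Types may have any dimension, and the utilities of different quantities may be arbitrarily correlated.

We prove that the worst-case efficiency of equilibria is $\Theta(1/\log\log n)$. The guarantee holds for any number of providers. The matching example has polyhedral constraints, and its vanishing efficiency is caused by competition, since a single owner of the same resources would attain a constant. The efficiency is at least $1/40$ if each provider owns a single link, and is also constant for networks with small users. Equilibria exist whenever the type sets are finite.

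## 1 Introduction

Most efficiency bounds for resource allocation concern a mechanism fixed in advance [2, 3, 4]. A commercial provider, however, selects its mechanism to earn revenue. Nguyen and Vojnović [1] asked how much welfare survives when users and competing providers are all selfish. In their model, each provider has a polyhedral constraint and tunes the weights of a proportional allocation rule. For a class of utilities with parameter $\delta$, they proved that the efficiency is at least $1/(1+2/\sqrt3+\delta)$.

Their providers know every utility function and are confined to one family of mechanisms. We drop both assumptions and, for light-tailed priors, determine the worst-case efficiency up to a constant factor.

**The Market.** A user may buy from all providers and cares about the total quantity she receives. Providers know only the distribution of her utility function. As in [1], a provider considering a new mechanism holds fixed what its rivals deliver. Here these deliveries are functions of all users' types.

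**The Difficulty.** What a user will pay one provider depends on what she gets from the others, and hence on other users' types. Each provider therefore faces a multi-dimensional design problem with interdependent values, and the tail assumption does not pass to these values. Providers may also *herd*: when each separately searches for a valuable group of users, they may all find the same few groups. Our main tool is an inequality that limits herding, derived from the uniform convexity of $L_p$.

**Summary of our Results.** All results assume independent types and the equilibrium notion of Section 2.2.

- For light-tailed concave utilities and arbitrary convex, downward-closed constraints, every equilibrium has efficiency $\Omega(1/\log\log n)$, whatever the number of providers (Theorem 2(i)).
- This order is tight, already for polyhedral constraints and users with identically distributed one-dimensional types (Theorem 2(ii)).
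- Suppose that each provider can grant, online, an expected fraction $\gamma$ of each of a sequence of independent requests. Then, with no tail assumption, equilibrium welfare is at least $\gamma/5$ times the optimal welfare for the minimum of two independent samples of each utility function. With light tails, the efficiency is at least $\gamma/20$ (Theorem 3).
- With finite type sets, an equilibrium exists (Proposition 1).

**Outline of the paper.** Section 2 defines the market. Section 3 bounds the revenue that providers can secure, and Section 4 derives the efficiency theorem. Section 5 treats links and networks. Related work is discussed in Section 6, and Section 7 concludes. Some proofs are in the Appendix.

## 2 Notation and Assumptions

### 2.1 Users and Providers

There are $n\ge4$ users and $m\ge1$ providers. Logarithms are to base 2, and $\lambda=\log(2n)\ge3$.

Provider $k$ must choose an allocation in a compact, convex, downward-closed set $\mathcal P_k\subset\mathbb R_+^n$. The Minkowski sum $\mathcal P=\sum_k\mathcal P_k$ has the same three properties. Let $c_i^k=\max\{x_i:x\in\mathcal P_k\}$ and $c_i=\sum_kc_i^k$.

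User $i$ has a private type $\theta_i$ in a Polish space. Types are independent, with commonly known distributions. The type determines a continuous, nondecreasing, concave function $U_i$ on $\mathbb R_+$ with $U_i(0)=0$. We assume that $\bar U_i(z):=\mathbb E\,U_i(z)$ is finite. A user's payoff is the utility of her total allocation minus her payments. The optimal welfare is
$$\mathrm{OPT}=\mathbb E\max_{x\in\mathcal P}\sum_iU_i(x_i).$$

### 2.2 Equilibrium

A *mechanism* for provider $k$ gives each user a message space. It maps message profiles to a random allocation in $\mathcal P_k$ and to payments, which may be negative. Each user has an opt-out message, under which she receives and pays nothing. A mechanism is *continuous* if its message spaces are compact metric spaces, its payments are continuous, and the law of its allocation is weakly continuous in the messages. Every finite mechanism is continuous.

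Fix a measurable mechanism for each provider and a strategy for each user in each mechanism, with integrable payments. All randomizations are independent given $\theta=(\theta_1,\dots,\theta_n)$. Let $X_i^k$ be the resulting allocation from $k$ to $i$, and put $X_i=\sum_kX_i^k$ and $X_i^{-k}=X_i-X_i^k$. Let $R_k$ be the expected revenue of $k$.

Any mechanism for $k$ induces a Bayesian game. In it, user $i$ has payoff $U_i(X_i^{-k}+z_i)-\pi_i$ if she receives $z_i$ from $k$ and pays $\pi_i$.

**Definition 1** *The mechanisms and strategies form an equilibrium if, for every provider $k$:*

*(E1) the users' strategies at $k$ form a Bayes–Nash equilibrium of the induced game;*

*(E2) every continuous mechanism for $k$ has a Bayes–Nash equilibrium with expected revenue at most $R_k$.*

This is a Bayesian version of the Cournot-type notion in [1, Section 5]. It describes a market in which a user's bidding agent at each provider knows her type and sees only that provider's mechanism. Condition (E2) is permissive, since one unprofitable continuation suffices to deter a deviation. Our deviations must therefore work in all their equilibria.

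Call a profile *local* if, for each $k$, the law of $X^k$ given $\theta$ depends only on the types of users with $c_i^k>0$.

**Proposition 1** *If the type sets are finite, a local equilibrium exists.*

The proof is in Appendix A.1.

Write $w_i=\mathbb E[U_i(X_i)\mid\theta_i]$, $W_i=\mathbb E\,w_i$, $W=\sum_iW_i$ and $R=\sum_kR_k$. The *efficiency* is $W/\mathrm{OPT}$.

Since user $i$ can opt out, her expected payment to $k$ is at most $\mathbb E[U_i(X_i)-U_i(X_i^{-k})]$. By concavity, the difference inside is at most $(X_i^k/X_i)U_i(X_i)$. Hence in every equilibrium
$$R\le W.\tag{1}$$
Concavity and monotonicity also give, for $z\ge0$ and $\alpha\in[0,1]$,
$$U_i(X_i^{-k}+\alpha z)-U_i(X_i^{-k})\ \ge\ \alpha\,\big(U_i(z)-U_i(X_i)\big)^+.\tag{2}$$

### 2.3 Light Tails

**Definition 2** *Utilities are light-tailed if, for all $i$ and all $z,t\ge0$,*
$$\Pr[U_i(z)>2t]\le\Pr[U_i(z)>t]^2.\tag{3}$$

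Condition (3) holds if each $U_i(z)$ is constant or has a monotone hazard rate. One example is $U_i=\sum_rv_r\phi_r$, with known concave utilities $\phi_r$ and a nonnegative log-concave random vector $(v_r)$. Some tail assumption is needed, since a truncated equal-revenue distribution makes even one seller with one buyer arbitrarily inefficient.

Let $V=U_i(z)$ have mean $\bar V>0$. Markov's inequality and repeated use of (3) give
$$\Pr[V>\tau\bar V]\le2^{-\tau/2}\qquad\text{for }\tau=2,4,8,\dots\tag{4}$$
If $\Pr[V>t]\le1/2$ for some $t>0$, then (3) gives $\bar V\le t+\sum_{r\ge0}2^rt\,2^{-2^r}<3t$. Therefore
$$\Pr[V>\bar V/3]>1/2.\tag{5}$$

## 3 Revenue

Throughout this section, we fix an equilibrium and assume light tails. We give two lower bounds on $R$. The first accounts for typical utilities and the second for exceptionally high ones.

**Lemma 1** *Let $S=\max_{x\in\mathcal P}\sum_i\bar U_i(x_i)$. Then $R\ge S/12-W$.*

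**Proof.** Let $x=\sum_kx^k$ attain $S$, with $x^k\in\mathcal P_k$. Put $u_i=\bar U_i(x_i)$ and ignore users with $u_i=0$. Let provider $k$ deviate by offering each user $i$ the quantity $x_i^k$ at price $(x_i^k/x_i)u_i/6$.

By (2), the offer is worth at least $(x_i^k/x_i)(U_i(x_i)-w_i)$ to her. If $x_i^k>0$, she thus strictly prefers to accept when $U_i(x_i)>u_i/3$ and $w_i\le u_i/6$. By (5) and Markov's inequality, this has probability at least $1/2-6W_i/u_i$. Apply (E2) and sum over $k$ and $i$. ∎

An *offer* to user $i$ is a pair $f=(z_f,t_f)$ of positive numbers with $c_i/(2n)\le z_f\le c_i$. She *qualifies* for $f$ if $U_i(z_f)>t_f$, and $q_f$ denotes the probability of this event. Offers to different users are regarded as distinct.

Given a set $F_i$ of offers for each user, assign to each user at most one offer for which she qualifies, so that the assigned quantities form a vector in $\mathcal P$. Let $Q$ be the expectation of the largest attainable sum of the assigned $t_f$.

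**Theorem 1** *If every $F_i$ is finite and $\sum_{f\in F_i}\sqrt{q_f}\le1/(6\lambda)$, then $R\ge\frac3{64}Q-W$.*

**Comments.** In the proof, every provider simulates the same allocation rule on labels generated from the messages it receives. The labels have the same law at every provider. Their dependence on the true types, however, is chosen by the users and may differ between providers. The next lemma shows that this cannot concentrate the providers' service on a very small event.

### 3.1 An Inequality Against Herding

Let $s=(s_j)$ have independent coordinates $s_j\in\{0\}\cup F_j$, where $F_j$ is finite and $\Pr[s_j=f]=q_f$ for $f\in F_j$. For each $k$, let $s^k$ be a random label vector whose coordinates are independent given $\theta$, with
$$\Pr[s_j^k=f\mid\theta]=r_f^k(\theta_j)\le b_f,\qquad\mathbb E\,r_f^k(\theta_j)=q_f.$$

**Lemma 2** *Suppose $\sum_{f\in F_j}b_f\le1/(2\lambda)$ for every $j$. Let $g_1,\dots,g_m$ be nonnegative functions of the label vector with $\sum_kg_k\le1$ and $g_k\le2^\lambda\omega_k$, where $\omega$ is a probability vector. Then $h=\sum_k\mathbb E[g_k(s^k)\mid\theta]$ satisfies*
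$$\mathbb E\,h^2\le4\,\mathbb E\,h.$$

**Proof.** Discard the indices with $\omega_k=0$. Put $p=1+1/\lambda$ and $\beta=1/(2\lambda)$, and use the norm
$$\|x\|=\Big(\sum_k\omega_k|x_k/\omega_k|^p\Big)^{1/p}\ \ge\ \sum_k|x_k|.$$
For $g=(g_k)$ we have $\|g\|^p=\sum_kg_k(g_k/\omega_k)^{p-1}\le2\sum_kg_k$. Since $1\le2/p\le2$ and each $s^k$ has the law of $s$,
$$\mathbb E\|g(s)\|^2\le4\,\mathbb E\sum_kg_k(s)=4\,\mathbb E\,h.\tag{6}$$

*One coordinate.* For $1<p\le2$, every $L_p$ norm satisfies [18]
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2.$$
Thus $t\mapsto\|x+ty\|^2-(p-1)t^2\|y\|^2$ is convex. Compare its value at 1 with its tangent at 0, whose slope is linear in $y$. For a vector-valued function $\varphi$ of one label, take $x=\mathbb E\varphi$ and $y=\varphi-\mathbb E\varphi$. Taking expectations gives
$$\mathbb E\|\varphi\|^2\ge\|\mathbb E\varphi\|^2+2\beta\,\mathbb E\|\varphi-\mathbb E\varphi\|^2.$$
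Let $\Delta_f=\varphi(f)-\varphi(0)$, so that $\varphi(s_j)=\mathbb E\varphi+\sum_f\Delta_f(\mathbf 1\{s_j=f\}-q_f)$. We have
$$\|\Delta_f\|^2\le2\|\varphi(f)-\mathbb E\varphi\|^2+2\|\varphi(0)-\mathbb E\varphi\|^2.$$
Label 0 has probability at least $1/2$, so $\sum_fq_f\|\Delta_f\|^2\le2\,\mathbb E\|\varphi-\mathbb E\varphi\|^2$. Hence
$$\|\mathbb E\varphi\|^2+\sum_f\beta q_f\|\Delta_f\|^2\le\mathbb E\|\varphi\|^2.\tag{7}$$

*All coordinates.* For a label vector $\alpha$, let $J(\alpha)=\{j:\alpha_j\ne0\}$. Expanding one coordinate at a time gives
$$g(s)=\sum_\alpha\hat g(\alpha)\prod_{j\in J(\alpha)}\big(\mathbf 1\{s_j=\alpha_j\}-q_{\alpha_j}\big).$$
Applying (7) at each step gives
$$\sum_\alpha\|\hat g(\alpha)\|^2\prod_{j\in J(\alpha)}\beta q_{\alpha_j}\le\mathbb E\|g(s)\|^2.\tag{8}$$

*Passing to types.* By conditional independence, $h=\sum_Jh_J$, where
$$h_J=\sum_{\alpha:J(\alpha)=J}\ \sum_k\hat g_k(\alpha)\prod_{j\in J}\big(r^k_{\alpha_j}(\theta_j)-q_{\alpha_j}\big).$$
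Each factor $r_f^k-q_f$ has mean zero and second moment at most $b_fq_f$. Since types are independent, the $h_J$ are orthogonal. The triangle inequality in $L_2$ and Cauchy–Schwarz give
$$\mathbb E\,h_J^2\le\Big(\sum_{\alpha:J(\alpha)=J}\|\hat g(\alpha)\|\prod_{j\in J}\sqrt{b_{\alpha_j}q_{\alpha_j}}\Big)^2\le\beta^{|J|}\sum_{\alpha:J(\alpha)=J}\|\hat g(\alpha)\|^2\prod_{j\in J}q_{\alpha_j}.$$
Sum over $J$, and use (8) and (6). ∎

### 3.2 Proof of Theorem 1

Discard the offers with $q_f=0$.

**Step 1: one label per user.** Replace the set of offers for which user $i$ qualifies by a single independent label $s_i$. It equals $f\in F_i$ with probability $q_f$, and equals 0, meaning no offer, otherwise.

This does not decrease the expected optimum. Indeed, fix the sets of the other users. As a function of user $i$'s set $D$, the optimum has the form $V+\max_{f\in D}\delta_f$, with $\delta_f\ge0$ and the empty maximum equal to zero. Its expectation is at most $V+\sum_fq_f\delta_f$, which is the expectation after the replacement.

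Make the replacement for all users. For each label vector $s$, fix an optimal assignment and write its quantity vector as $\sum_kZ^k(s)$, with $Z^k(s)\in\mathcal P_k$. For $f\in F_i$, define
$$\mu_f^k=\mathbb E\,Z_i^k(f,s_{-i})/z_f,\qquad\mu_f=\sum_k\mu_f^k.$$
Thus $\mu_f$ is the probability that $i$ is served given label $f$, and $Q\le\sum_i\sum_{f\in F_i}q_ft_f\mu_f$. Let $o$ be a user with the smallest inner sum. Since $n\ge4$,
$$\sum_{i\ne o}\sum_{f\in F_i}q_ft_f\mu_f\ge\tfrac34Q.\tag{9}$$

**Step 2: the deviation of provider $k$.** Each user $i\ne o$ sends a set $M_i\subset F_i$ of accepted offers. The empty set is her opt-out message.

User $o$ receives no resource and acts as a forecaster. She reports a number $a_f\in[0,1]$ for each offer to another user. She is paid $\varepsilon>0$ times the difference between 2 and the average of the errors $(a_f-\mathbf 1\{f\in M_i\})^2$. If she opts out, nothing is sold. For her own offers, set $M_o=\emptyset$ and $a_f=0$.

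Put $d_f=\max\{a_f,\sqrt{q_f}/2\}$. Independently for each user $i$, the provider draws a label $s_i^k$ as follows:

- label $f$, marked *live*, with probability $q_f\mathbf 1\{f\in M_i\}/d_f$;
- label $f$, not live, with probability $q_f(1-a_f/d_f)$;
- label 0 with the remaining probability.

Label $f$ has total probability at most $b_f:=3\sqrt{q_f}$, and $\sum_{f\in F_i}b_f\le1/(2\lambda)$. A user with live label $f$ receives $Z_i^k(s^k)$ and pays $t_f\mu_f^k/8$. Users $i\ne o$ without a live label receive and pay nothing. This mechanism is feasible and continuous.

For each $k$, fix a Bayes–Nash equilibrium of it supplied by (E2). Realize all these deviations independently of the original allocations $X$, given $\theta$.

The other users' messages are independent of $\theta_o$. The forecaster's unique best reply is therefore to report the true acceptance probabilities, which we denote by $a_f^k$. Each label $f$ then has probability exactly $q_f$, and the vectors $s^k$ satisfy the hypotheses of Lemma 2.

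**Step 3: enough offers are accepted.** Fix $i\ne o$ and $f\in F_i$. Define
$$g_k(s_{-i})=Z_i^k(f,s_{-i})/z_f,\qquad h_k=\mathbb E[g_k(s_{-i}^k)\mid\theta],\qquad h=\sum_kh_k.$$
The $h_k$ depend only on $\theta_{-i}$, and $\mathbb E\,h_k=\mu_f^k$. Also $\sum_kg_k\le1$ and $g_k\le2n\,c_i^k/c_i$. Lemma 2, applied to the users other than $i$ with $\omega_k=c_i^k/c_i$, gives
$$\mathbb E\,h^2\le4\mu_f.\tag{10}$$

User $i$'s payoff is additive over accepted offers. Accepting $f$ at provider $k$ adds $(q_f/d_f)(G_k-t_f\mu_f^k/8)$, where
$$G_k=\mathbb E\big[U_i\big(X_i^{-k}+z_fg_k(s_{-i}^k)\big)-U_i(X_i^{-k})\ \big|\ \theta_i\big].$$
Consider the events $A=\{U_i(z_f)>t_f/2\}$ and $E=\{U_i(X_i)>t_f/4\}$. By (3) and Markov's inequality,
$$\Pr[A]\ge\sqrt{q_f},\qquad\Pr[E]\le4W_i/t_f.$$
On $A$, inequality (2) and conditional independence give
$$G_k\ge\frac{t_f}4\Big(\mu_f^k-\mathbb E[h_k\mathbf 1_E\mid\theta_i]\Big).$$
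So almost every type in $A$ that rejects $f$ with positive probability satisfies $\mathbb E[h_k\mathbf 1_E\mid\theta_i]\ge\mu_f^k/2$.

Call provider $k$ *short* if $a_f^k<\sqrt{q_f}/2$. For a short provider, these rejecting types have probability at least $\Pr[A]/2$. Hence $\mathbb E[h_k\mathbf 1_{A\cap E}]\ge\mu_f^k\Pr[A]/4$.

Now use $h\mathbf 1_E\le h^2/32+8\cdot\mathbf 1_E$, the independence of $h$ and $A$, and (10):
$$\sum_{k\text{ short}}\mu_f^k\le\frac{4\,\mathbb E[h\mathbf 1_{A\cap E}]}{\Pr[A]}\le\frac{\mu_f}2+\frac{32\Pr[E]}{\Pr[A]}\le\frac{\mu_f}2+\frac{128\,W_i}{t_f\sqrt{q_f}}.$$

**Step 4: summing the revenues.** At a provider that is not short, label $f$ is live with probability $q_f$ and earns $q_ft_f\mu_f^k/8$. Over all $m$ deviations, offer $f$ therefore earns at least
$$\frac{q_ft_f\mu_f}{16}-16\sqrt{q_f}\,W_i.$$
Sum over offers and users, using (9) and $\sum_{f\in F_i}\sqrt{q_f}\le1/18$. The forecasts cost at most $2m\varepsilon$ in total. By (E2), $R\ge\frac3{64}Q-W-2m\varepsilon$. Let $\varepsilon\to0$. ∎

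## 4 Social Welfare

We now state the main result.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for every $n\ge4$:*

*(i) in every market of Section 2.1 with light-tailed utilities, every equilibrium has efficiency at least $c/\log\log n$;*

*(ii) some such market, with finite type sets and polyhedral constraints, has an equilibrium with efficiency at most $C/\log\log n$.*

**Comments.** The constant in (i) is independent of the number of providers, the number of resource constraints and the dimension of the types. The equilibrium in (ii) is local, so each provider uses information only from users it can serve. We do not claim that it survives refinements of (E2).

### 4.1 Proof of the Guarantee

Let $K$ be the smallest power of two with $K\ge4\log(24\lambda^2)$. Then $K=O(\log\log n)$.

For each user, consider the quantities $z_{ij}=2^{-j}c_i$ for $0\le j\le\lceil\log n\rceil$. There are at most $2\lambda$ of them, and the smallest lies in $[c_i/(2n),c_i/n]$. Let $F_i$ consist of the offers
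$$\big(z_{ij},\ 2^\ell K\,\bar U_i(z_{ij})\big),\qquad\ell=0,1,2,\dots,$$
omitting quantities of zero mean utility. By (4),
$$\sum_{f\in F_i}\sqrt{q_f}\le2\lambda\sum_{\ell\ge0}2^{-2^\ell K/4}\le4\lambda\,2^{-K/4}\le\frac1{6\lambda}.$$
Theorem 1 applies to every truncation of these sets, and by monotone convergence its conclusion holds for the full sets. With (1) and Lemma 1, we obtain
$$Q\le43\,W,\qquad S\le24\,W.$$

Fix the types and an optimal $x\in\mathcal P$. If $x_i\le c_i/n$, then $U_i(x_i)\le U_i(c_i/n)$. Otherwise, let $z$ be the largest $z_{ij}$ not exceeding $x_i$. Concavity gives $U_i(x_i)\le2U_i(z)$. Almost surely, one of two cases holds:

- $U_i(z)\le K\bar U_i(z)$, and then $U_i(x_i)\le2K\bar U_i(x_i)$;
- user $i$ qualifies for an offer $(z,t)$ with $U_i(z)\le2t$, and then $U_i(x_i)\le4t$.

The offers in the second case are jointly feasible. The vector $(c_i/n)_i$ is feasible by convexity. Summing over users and taking expectations gives
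$$\mathrm{OPT}\le(2K+1)S+4Q\le(48K+196)\,W.\qquad∎$$

### 4.2 Tightness

Fix an integer $T\ge1$, and put $b=2^{4T}$, $r=2^{3T}$ and $N=\binom br$. There are $N$ blocks of $b$ users. The user in position $j$ of block $\ell$ has utility $v_{\ell j}\min\{x,1\}$. The values lie in $\{1,\dots,T\}$ and are independent, with
$$\Pr[v>t]=2^{-t},\qquad t=0,\dots,T-1.$$
Utilities are light-tailed because $\lfloor2t\rfloor\ge2\lfloor t\rfloor$. The mean $\bar v$ is at most 2 and the variance is at most 6.

There is one provider for each set $I$ of $r$ positions. It can serve only those positions, and it shares one unit of time among the blocks:
$$\mathcal P_I=\Big\{x\ge0:\ x_{\ell j}=0\text{ for }j\notin I,\quad\sum_\ell\max_{j\in I}x_{\ell j}\le1\Big\}.$$

**The optimum.** The number of users with value $T$ in a block is binomial with mean $2r$. By Chebyshev's inequality, it is at least $r$ with probability at least $1/2$. Let each such block nominate a uniformly random set of $r$ positions with value $T$. By symmetry, each provider is nominated with probability at least $1-(1-\frac1{2N})^N>1/3$. Let each nominated provider serve one block that nominated it. This shows that
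$$\mathrm{OPT}\ge NrT/3.$$

**A local equilibrium.** Take the equilibrium of Proposition 1. Call a block *heavy* if its total value exceeds $b\bar v+r$. By Chebyshev's inequality, this has probability at most $\eta:=6b/r^2=6\cdot4^{-T}$. Heavy blocks contribute expected welfare at most $NbT\eta\le3Nr$.

For provider $I$, put $y_\ell=\max_{j\in I}X^I_{\ell j}$ and $V_\ell=\sum_{j\in I}v_{\ell j}$. The welfare in the remaining blocks is at most the sum over providers of
$$\sum_\ell y_\ell V_\ell\,\mathbf 1\{\ell\text{ is not heavy}\}.\tag{11}$$
Suppose $V_\ell>4r$ and block $\ell$ is not heavy. Then its values outside $I$ sum to less than $(b-r)\bar v-r$. This last event has probability at most $\eta$, and by locality it is independent of $y_\ell$. Since $\sum_\ell y_\ell\le1$, the expectation of (11) is at most $4r+rT\eta\le6r$.

Thus $W\le9Nr$, and the efficiency is at most $27/T$. The market has $Nb\le2^{2b}=2^{2^{4T+1}}$ users. Given $n$, take $T=\lfloor(\log\log n-1)/4\rfloor$ and add users with zero utility. The values of $n$ for which $T<1$ are covered by enlarging $C$. ∎

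**Remark** A single owner of all these resources could charge $T$ per unit and implement the nomination scheme truthfully. It would earn at least $NrT/3\ge\mathrm{OPT}/3$, so its revenue-optimal mechanism has efficiency at least $1/3$. Separate providers that seek high values are instead led to the few heavy blocks.

## 5 Links and Networks

The loss in Theorem 2(ii) disappears if providers can handle requests one at a time.

**Definition 3** *The set $\mathcal P_k$ has admission rate $\gamma$ if, for every finitely supported random vector $Z\in\mathcal P_k$, there are functions $A_i(z_1,\dots,z_{i-1})\in[0,1]$ such that:*

*(a) $(A_iz_i)_i\in\mathcal P_k$ whenever each $z_i$ is in the support of $Z_i$;*

*(b) $\mathbb E\,A_i\ge\gamma$ for every $i$ when the $z_j$ are independent and each has the law of $Z_j$.*

Let $\tilde\theta$ be an independent copy of $\theta$, with utilities $\tilde U_i$. Define
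$$B=\mathbb E\max_{x\in\mathcal P}\sum_i\min\{U_i(x_i),\tilde U_i(x_i)\}.$$

**Theorem 3** *Suppose every $\mathcal P_k$ has admission rate $\gamma$. Then every equilibrium satisfies $W\ge\gamma B/5$, with no tail assumption. If utilities are light-tailed, its efficiency is at least $\gamma/20$.*

**Proposition 2** *Let $\mathcal P_k=\{0\le x\le\bar x:\sum_ia_{\ell i}x_i\le1\text{ for every link }\ell\}$, with $a_{\ell i}\ge0$. Suppose each user has positive coefficients on at most $d\ge1$ links. Then $\mathcal P_k$ has admission rate*

*(i) $1/2$, if there is one link;*

*(ii) $1/(2\log(11d))$, in general;*

*(iii) $1/6$, if $a_{\ell i}\bar x_i\le1/(2\log(2d))$ for all $\ell$ and $i$.*

**Comments.** With light tails, the efficiency is thus at least $1/40$ for single links and $1/120$ for networks with small users, for any $n$ and $m$.

The proof of Theorem 3 uses two lemmas. They are proved, with Proposition 2, in the Appendix.

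**Lemma 3** *Let a risk-neutral buyer have an integrable random vector $G\ge0$ of values for finitely many options, and let $\tilde G$ be an independent copy. Let $s$ be a random option whose law $\nu$ has full support, arbitrarily dependent on $(G,\tilde G)$. For every $\varepsilon>0$, there is a continuous price function on lotteries over the options, with opting out allowed, such that:*

- *the buyer's optimal lottery and payment are almost surely unique;*
- *she receives each option $z$ with probability at most $\nu_z$;*
- *her expected payment is at least $\frac13\mathbb E\min\{G_s,\tilde G_s\}-\varepsilon$.*

**Lemma 4** *If utilities are light-tailed, then $B\ge\mathrm{OPT}/4$.*

**Proof of Theorem 3.** Choose finitely valued functions $Z^k(\theta,\tilde\theta)\in\mathcal P_k$ whose sum $Z$ attains $B$ to within $\varepsilon$. Such functions are obtained by optimizing over increasing finite sets with dense union.

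Provider $k$ deviates as follows. Each user $i$ buys a lottery over requests in the support of $Z_i^k$. If it yields request $z$, she receives $A_iz$, with $A_i$ from Definition 3 applied to $Z^k$. If it yields no request, she receives nothing, and the provider draws a dummy request for use in the later functions $A_j$.

We set prices by induction on $i$. User $i$'s payoff does not depend on later users, and the behavior of earlier users is already determined. Her value for request $z$ is therefore the well-defined quantity
$$G_z^k=\mathbb E\big[U_i(X_i^{-k}+A_iz)-U_i(X_i^{-k})\mid\theta_i\big].$$
Use the prices of Lemma 3 with $s=Z_i^k$. They determine her behavior in every Bayes–Nash equilibrium. Choose the law of her dummy request so that her request, real or dummy, has the law of $Z_i^k$. The resulting mechanism is continuous and feasible. Requests are independent, so $\mathbb E[A_i\mid\theta_i]\ge\gamma$.

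By (2), $G_z^k\ge(z/x)(\gamma U_i(x)-w_i)$ for every $x\ge z$ with $x>0$. Apply this to both samples with $z=Z_i^k$ and $x=Z_i$:
$$\sum_k\min\big\{G^k_{Z_i^k},\tilde G^k_{Z_i^k}\big\}\ge\gamma\min\{U_i(Z_i),\tilde U_i(Z_i)\}-w_i-\tilde w_i.$$
This holds trivially if $Z_i=0$. Take expectations, sum over $i$, and let $\varepsilon\to0$. Lemma 3 and (E2) give $3R\ge\gamma B-2W$. By (1), $5W\ge\gamma B$. Lemma 4 gives the last claim. ∎

## 6 Discussion and Related Work

The market and the convention of holding rivals' allocations fixed come from Nguyen and Vojnović [1]. Their theorem concerns providers restricted to weighted proportional allocation under complete information, so it is not a special case of ours. With complete information and full extraction of marginal surplus, our market resembles the valid utility games of Vetta [7]. Summing the gains from individual deviations, as we do, is the usual smoothness method [4].

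The efficiency of price competition was studied by Acemoglu and Ozdaglar [5], Chawla and Roughgarden [6], and Babaioff, Nisan and Paes Leme [8]. The last paper asks for bounds under uncertain valuations in its posted-price game, which differs from ours. Recent work lets a seller choose a general mechanism against rivals and studies its revenue [9, 10]. We know of no earlier tight welfare bound for many providers choosing unrestricted mechanisms for many privately informed users.

For one seller and one-dimensional types, constant ratios of revenue to welfare under downward-closed constraints were proved by Dhangwatnotai, Roughgarden and Yan [11] and by Kleinberg and Yuan [12]. Theorem 2 shows that constant efficiency does not survive competition under general constraints, and that the loss is only doubly logarithmic.

McAfee [13] studied competing mechanisms in large markets. If users can report one principal's deviation to the others, folk theorems arise [14]. Our equilibrium notion excludes such retaliation, and we make no claim about that game. Myerson [15] showed that equilibria among principals may fail to exist. Proposition 1 avoids this by leaving continuation play free, in the spirit of Simon and Zame [16].

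Several ingredients of the proofs have earlier sources. Applying the inequality of Ball, Carlen and Lieb [18] one coordinate at a time follows Ben-Aroya, Regev and de Wolf [19]. Lemma 2 uses that idea with a different channel for each provider. Surrogate labels and prices that preserve their distribution come from [20, 21]. Definition 3 is a fractional form of online contention resolution [22, 23]. Scoring rules were used to elicit bidders' beliefs in [24], and entry fees are standard in multi-item auctions [25].

## 7 Conclusion

For independent, light-tailed concave utilities, providers who freely choose their mechanisms while taking rivals' allocation rules as given have worst-case efficiency $\Theta(1/\log\log n)$. The efficiency is constant for single links and for networks with small users.

It remains open whether a constant holds for all convex constraints when a deviating provider may select the users' continuation equilibrium. Existence of equilibria for continuous type spaces is also left open.

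## Appendix

### A.1 Proof of Proposition 1

We use two results of Glicksberg [17]. First, a closed-graph correspondence with nonempty convex values, from a compact convex subset of a locally convex space to itself, has a fixed point. Second, a game with finitely many players, compact metric action spaces and continuous payoffs has a mixed equilibrium.

Assume that every type has probability at least $\epsilon_0>0$, and let $M$ bound all $U_i(c_i)$. Put $N_k=\{i:c_i^k>0\}$. A *local rule* for $k$ specifies a distribution on $\mathcal P_k$ for each profile of reports from $N_k$. It also specifies, for each user in $N_k$, a payment in $[-nM/\epsilon_0,M]$ that depends on her own report. If any user in $N_k$ opts out, nothing is traded. Local rules form a compact convex set $Y_k$ in the weak topology.

Given the rivals' rules $y^{-k}$, call $y^k$ *truthful* if participating and reporting truthfully is a Bayes–Nash equilibrium. This is a finite system of weak inequalities, affine in $y^k$ and jointly continuous in $(y^k,y^{-k})$.

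For a fixed continuous mechanism, the Bayes–Nash equilibria form a nonempty subset of a compact space, with closed graph in $y^{-k}$. Their minimum revenue is therefore attained and is lower semicontinuous in $y^{-k}$. Let $\rho_k(y^{-k})\ge0$ be the supremum of this minimum over all continuous mechanisms. It is also lower semicontinuous. Hence
$$\Gamma_k(y)=\{\text{rules in }Y_k\text{ that are truthful given }y^{-k}\text{ and earn at least }\rho_k(y^{-k})\}$$
has convex values and a closed graph.

To see that it is nonempty, take any continuous mechanism with nonnegative minimum revenue. Users outside $N_k$ receive nothing, and types are independent, so their incentives do not depend on their own types. Thus the mechanism has an equilibrium in which they ignore their types. Their expected payments are nonpositive, since they can opt out.

Simulate this equilibrium, charge users in $N_k$ their interim payments, and drop all other payments. This gives a truthful rule with no less revenue. Its payments are at most $M$ by participation, and at least $-nM/\epsilon_0$ because its revenue is nonnegative. So it lies in $Y_k$. By compactness, some truthful rule earns at least $\rho_k$.

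A fixed point of $\prod_k\Gamma_k$ is local and satisfies (E1) and (E2). ∎

### A.2 Proof of Lemma 3

Lotteries are vectors $y\ge0$ with $\sum_zy_z\le1$. For a price vector $p\ge0$, let
$$u_p=\max_y\ \big[(G-p)\cdot y-\varepsilon\|y\|_2^2\big]\ge0.$$
The maximizer $y_p$ is unique, and $u_p$ is convex and differentiable in $p$ with gradient $-y_p$. Choose $p\ge0$ to minimize the coercive function $\mathbb E\,u_p+\nu\cdot p$. The optimality conditions are
$$\mathbb E\,y_p\le\nu,\qquad p\cdot\mathbb E\,y_p=p\cdot\nu.$$

Charge $t+p\cdot y+\varepsilon\|y\|_2^2$ for lottery $y$, where the entry fee $t\ge0$ is zero or is not an atom of $u_p$. Almost surely, the buyer takes $y_p$ if $u_p>t$, and otherwise receives and pays nothing. This proves the first two assertions.

Fee zero earns at least $p\cdot\nu$, and a positive fee earns at least $t\Pr[u_p>t]$. Let $\rho=\sup_{t>0}t\Pr[u_p>t]$. By right continuity, excluding atoms does not change this supremum.

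For every option $z$ we have $G_z\le p_z+\varepsilon+u_p$, and likewise for the copy. Therefore
$$\mathbb E\min\{G_s,\tilde G_s\}\le p\cdot\nu+\varepsilon+\int_0^\infty\Pr[u_p>t]^2\,dt\le p\cdot\nu+\varepsilon+2\rho,$$
using $\Pr[u_p>t]\le\min\{1,\rho/t\}$. The better of fee zero and a nearly optimal positive fee proves the last assertion. ∎

### A.3 Proof of Lemma 4

Replace $U_i$ by the concave function $4\min\{U_i,\tilde U_i\}$, one user at a time. We show that no replacement decreases the expected optimum.

Fix the other users' functions. Let $\kappa(z)$ be the decrease in their optimal welfare when user $i$ must receive $z\in[0,c_i]$. It is continuous, convex and nondecreasing, with $\kappa(0)=0$. Up to an additive constant, the optimum is $\max_z(U_i(z)-\kappa(z))$.

For $u>0$, let $z_u$ be the largest $z$ with $\kappa(z)\le u$. Suppose $U_i(z)-\kappa(z)>u$ for some $z$. If $z\le z_u$, then $U_i(z_u)>u$ by monotonicity. If $z>z_u$, then
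$$U_i(z_u)\ge\frac{z_u}zU_i(z)>\frac{z_u}z\kappa(z)\ge\kappa(z_u)=u.$$
By (3), the probability that the maximum exceeds $u$ is thus at most
$$\Pr[U_i(z_u)>u]\le\Pr\big[\min\{U_i(z_u),\tilde U_i(z_u)\}>u/2\big].$$
On the last event, the maximum after the replacement exceeds $2u-\kappa(z_u)\ge u$. Integrate over $u$. After all replacements, we obtain $\mathrm{OPT}\le4B$. ∎

### A.4 Proof of Proposition 2

Since $Z$ is feasible, each request respects the user's cap and places load at most 1 on each link. The expected total load on each link is at most 1.

(i) Let $L_i$ be the capacity remaining before user $i$, and set $A_i=L_i/(2\,\mathbb E L_i)$. Then $\mathbb E A_i=1/2$. Each $A_j$ is independent of $z_j$, so by induction $\mathbb E L_i\ge1/2$. Thus $A_i\le L_i\le1$, and the grant fits.

(ii) Put $L=\log(2ed)$. Set $A_i=1/(L+1)$ if the earlier requests total at most $L$ on each link of user $i$, and $A_i=0$ otherwise. This is feasible, because the requests on a link up to its last admitted user total at most $L+1$. The earlier load $\xi$ on a link satisfies $\mathbb E\,2^\xi\le e$, so $\Pr[\xi>L]\le1/(2d)$. A union bound gives $\mathbb E A_i\ge1/(2(L+1))\ge1/(2\log(11d))$.

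(iii) Use the same rule with $L=2$. With $D=2\log(2d)$, each load is at most $1/D$, so $\mathbb E\,2^{D\xi}\le e^D$. Hence $\Pr[\xi>2]\le(e/4)^D\le1/(2d)$, and $\mathbb E A_i\ge1/6$. ∎
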